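# Which Risk Measures Admit Distributional Dynamic Programming? A Characterization with Provable Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which static risk measures can be optimized by distributional dynamic programming (DDP) in finite episodic Markov decision processes. The answer covers every monotone, Lipschitz, distribution-invariant risk measure and every representation of return information.

One backward sweep with a polynomial-size representation suffices if and only if the local utility functions of the risk measure have polynomial covering number. Repeated sweeps, or calls to a standard planner, suffice if and only if the risk measure is averse to mixing only polynomially many lotteries at once. Both characterizations are unconditional and need neither convexity nor smoothness. The one-sweep algorithm finds a globally near-optimal policy, and its optimistic version has regret $\tilde{\mathcal O}(LH\sqrt{S^2AK})$, where $L$ is the Lipschitz constant.

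For smooth risk measures, the first condition is equivalent to bounded Hessian rank. If, in addition, randomization never helps, then under the randomized exponential time hypothesis the same condition decides whether any polynomial-time learner has a polynomial regret rate.

## 1 Introduction

Risk-sensitive reinforcement learning (RSRL) maximizes a risk measure of the return. Distributional reinforcement learning (DRL) appears well suited to this task, because any such measure can be read off the return distribution. Control is harder than evaluation, however. The best continuation from a state can depend on what happens on other branches of the process, which a backward recursion has not yet seen.

Liang and Luo (2022) avoid this difficulty for the entropic risk measure (EntRM) through its independence property. They obtain a DDP recursion, a two-atom representation, and efficient algorithms with $\sqrt K$ regret. They leave open whether the framework extends to other risk measures. We study the general form of that problem:

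> *For which risk measures does a compact dynamic program exist, and when can RSRL have both low regret and polynomial running time?*

### 1.1 Related Work

Earlier characterizations concern exact recursions of a prescribed form. Rowland et al. (2019) classify the finite families of expectations closed under the Bellman operator. Marthe et al. (2023) show that the usual distributional recursion optimizes only linear and exponential utilities. Pires et al. (2025) add the accumulated reward to the state and require indifference to mixtures. These results do not address approximate recursions with arbitrary representations.

State augmentation and an outer search handle conditional value at risk (CVaR) and optimized certainty equivalents (Bäuerle and Ott, 2011; Wang et al., 2025). For spectral measures the outer search is infinite-dimensional (Bäuerle and Glauner, 2021), and Moghimi and Ku (2025) treat it by monotone improvement. Concave objectives reduce to standard planning (Hazan et al., 2019). Jeantet and Spanjaard (2008) prove NP-hardness for rank-dependent utility, and Brihaye et al. (2025) give an exponential-time algorithm for prospect theory. Regret bounds for broad classes of risk measures (Bastani et al., 2022; Chen et al., 2024) take the optimization step as given.

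We borrow several ideas:

- Local utilities are due to Machina (1982), and the soft Bellman recursion appears in Ziebart et al. (2010).
- Gradient covering numbers appear in nonlinear large deviations (Chatterjee and Dembo, 2016). Mittal and Schulz (2013) optimize functions of finitely many fixed linear forms.
- Section 5 develops approximate versions of the Helly argument of Hoffman (1979) and the centerpoint method of Basu and Oertel (2017).
- Section 7 adapts an argument of Hartman and Nirenberg (1959) and the encoding by points on circles used in norm maximization (Knauer et al., 2013).

### 1.2 Contributions

1. We characterize the risk measures that admit polynomial DDP, with one sweep or with many (Theorem 1).
2. We give a soft DDP algorithm that works whenever any one-sweep method does (Theorem 3). Its optimistic version extends the regret bound of Liang and Luo to the whole class (Theorem 4).
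3. For smooth risk measures, we identify the exponent of the representation size with the Hessian rank, up to constants (Theorem 11). For quasi-convex ones we obtain a dichotomy for all polynomial-time learners (Theorem 12).

| Method | Risk measures | Polynomial exactly when | Lower bound |
|---|---|---|---|
| One sweep | all | $\mathsf N_\rho$ is polynomial | unconditional |
| Many sweeps, or planner calls | all | $\mathsf M_\rho$ is polynomial | unconditional |
| One sweep | smooth | the rank is finite | unconditional |
| Any learner | smooth, quasi-convex, computable | the rank is finite | randomized ETH |

*Table 1: Summary of results under Assumption 1.*

## 2 Preliminaries

### 2.1 Notations

We identify the distributions on $\{0,1/J,\dots,1\}$ with the simplex $\Delta_J\subset\mathbb R^{J+1}$ and write $\bar x$ for the uniform one. The space $\mathbb V_J$ consists of the vectors with coordinate sum zero, which we also view as utility functions on the grid. The Euclidean norm is $|\cdot|$, and TV is total variation distance.

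### 2.2 Episodic MDP

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_1$, kernels $P_h$, and known rewards $r_h(s,a)\in[0,1]$. The pair $(P_h,r_h)$ is *layer* $h$. The return is $Z=\min\{1,\sum_h r_h\}$. The usual model is recovered by dividing rewards by $H$, in which case the minimum is inactive.

Policies may be randomized and history-dependent. A mixture of the trajectory laws $\mathbb P^\pi$ of several policies is therefore the trajectory law of a policy.

### 2.3 Risk Measure

A risk measure $\rho$ maps distributions on $[0,1]$ to $[0,1]$. It is fixed throughout.

**Assumption 1.** The map $\rho$ is monotone under first-order stochastic dominance, and for some $L\ge1$,
$$|\rho(F)-\rho(G)|\le L\,\mathrm{TV}(F,G),\qquad |\rho(X)-\rho(Y)|\le L\|X-Y\|_\infty .$$

The second inequality is automatic for monotone translation-invariant measures. We call $\rho$ *quasi-convex* if $\rho(\theta F+(1-\theta)G)\le\max\{\rho(F),\rho(G)\}$ for all $F,G$ and $\theta\in[0,1]$. This says that randomization never helps. CVaR and the EntRM $U_\beta(Z)=\beta^{-1}\log\mathbb Ee^{\beta Z}$ are examples.

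Let $V^\pi$ be the value of $\rho$ at the return of $\pi$, and let $V^*=\sup_\pi V^\pi$. A learner that plays $\pi^1,\dots,\pi^K$ has $\mathrm{Regret}(K)=\sum_k(V^*-V^{\pi^k})$.

For $\epsilon\in(0,1/2]$, put $J=\lceil H/\epsilon\rceil$ and accumulate rewards by $y\oplus r=\min\{1,y+\lfloor Jr\rfloor/J\}$. Let $p^\pi\in\Delta_J$ be the law of this rounded return. Then
$$|\rho(p^\pi)-V^\pi|\le L\epsilon. \tag{1}$$

### 2.4 Models of Dynamic Programming

A *sweep algorithm* sees one layer at a time. It may use shared randomness and unlimited computation. When it moves to another layer, it retains only a message, which also names that layer. Its *cost* is the total number of bits in its messages. It has *accuracy* $\epsilon$ if it estimates $V^*$ within $\epsilon$ with probability at least $2/3$. A *one-sweep* algorithm visits the layers in the order $H,\dots,1$. Backward induction with categorical, quantile, moment or state-augmented representations is of this form.

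A *planner call* with accuracy $\eta$ takes $w\in\mathbb V_J$ with $|w|\le2$. It finds a policy $\pi$ that maximizes $\langle w,p^\pi\rangle$ within $\eta$, and reports a point of $\Delta_J$ within $\eta$ of $p^\pi$. This is standard planning on the states $(s,y)$. A *reduction to standard planning* sees the MDP only through these reported points.

In both models, *polynomial* means polynomial in $S$, $H$, $\log A$ and $1/\epsilon$. For a reduction, this bounds the number of calls, the grid size and $1/\eta$. The dependence on $\log A$ is essential, since a message of size polynomial in $A$ could contain the whole MDP.

### 2.5 Two Complexity Measures

**Definition 1 (Utility number).** Let $1\le J<n$. A vector $u\in\mathbb V_J$ is an *$n$-local utility* if there is $x\in\Delta_J$ with all coordinates at least $1/n$ such that
$$\rho(y)\le\rho(x)+\langle u,y-x\rangle+n|y-x|^2\qquad\text{for all }y\in\Delta_J. \tag{2}$$
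A *$(J,n)$-dictionary* is a finite subset of $\mathbb V_J$ that has a member within $1/n$ of every $n$-local utility. Let $\mathsf N_\rho(n)$ be the smallest dictionary size, maximized over $J<n$.

Taking $y=x-u/(n|u|)$ in (2) shows that $|u|\le n+1\le 2n$. We discard dictionary members that cover no local utility.

**Definition 2 (Mixture number).** Let $\mathsf M_\rho(n)\ge1$ be the largest $m$ for which there are $J<n$ and $x_1,\dots,x_m\in\Delta_J$ such that
$$\rho\Big(\sum_i\theta_ix_i\Big)\le\min_i\rho(x_i)-\frac1n$$
for every probability vector $\theta$ with $\max_i\theta_i\le1/2$.

These mixtures form the convex hull of the midpoints $(x_i+x_j)/2$ with $i\ne j$. Both numbers depend only on $\rho$.

**Theorem 1 (Characterization of DDP).** *Under Assumption 1:*

1. *A polynomial one-sweep algorithm exists if and only if $\mathsf N_\rho(n)\le n^{O(1)}$.*
2. *The following are equivalent: a polynomial sweep algorithm exists; a polynomial reduction to standard planning exists; $\mathsf M_\rho(n)\le n^{O(1)}$.*
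3. *If $\rho$ is quasi-convex, all these conditions are equivalent.*

The upper bounds are in Sections 3 and 5, and Section 6 completes the proof.

## 3 Soft Distributional Dynamic Programming

For differentiable $\rho$, an optimal policy maximizes the expectation of its own local utility. That utility need not identify the policy, since other maximizers may be poor for $\rho$. A small entropy term removes the ambiguity. The maximizer becomes unique and stable, so a search over utilities reaches the global optimum.

Set
$$\tau=\frac{\epsilon}{H\log(2A)},\qquad n=\big\lceil36H^2\epsilon^{-4}\log(2A)\big\rceil. \tag{3}$$

**Algorithm 1 (Soft DDP).** The input is an MDP and a $(J,n)$-dictionary $\mathcal W$.

1. For each $w\in\mathcal W$, set $W^w_{H+1}(s,y)=w(y)$ and $\nu^w_{H+1}(s,y)=\delta_y$.
2. For $h=H,\dots,1$ and all $w,s,y$, writing $y_a=y\oplus r_h(s,a)$, compute
$$\begin{aligned}
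Q^w_h(s,y,a)&=\sum_{s'}P_h(s'|s,a)\,W^w_{h+1}(s',y_a),\\
W^w_h(s,y)&=\tau\log\sum_a\exp\big(Q^w_h(s,y,a)/\tau\big),\\
\pi^w_h(a|s,y)&=\exp\big((Q^w_h(s,y,a)-W^w_h(s,y))/\tau\big),\\
\nu^w_h(s,y)&=\sum_{a,s'}\pi^w_h(a|s,y)P_h(s'|s,a)\,\nu^w_{h+1}(s',y_a).
\end{aligned}$$
3. Return the largest value of $\rho(\nu^w_1(s_1,0))$ and the corresponding policy $\pi^w$.

By induction, $\nu^w_1(s_1,0)=p^{\pi^w}$. Define
$$\mathrm{Ent}(\pi)=-\mathbb E^\pi\sum_h\log\pi_h(a_h\mid\text{history}),\qquad G_w(\pi)=\langle w,p^\pi\rangle+\tau\,\mathrm{Ent}(\pi).$$
The entropy lies in $[0,H\log A]$. It is a sum of conditional entropies, so it is concave in $\mathbb P^\pi$.

**Lemma 2.** *For every policy $\pi$, we have $G_w(\pi^w)-G_w(\pi)=\tau\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^w})$.*

*Proof.* Along a trajectory of $\pi$, the expectation of $Q^w_h$ equals that of $W^w_{h+1}$. Telescoping gives
$$\tau\,\mathbb E^\pi\sum_h\log\pi^w_h=\langle w,p^\pi\rangle-W^w_1(s_1,0).$$
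Hence $\tau\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^w})=W_1^w(s_1,0)-G_w(\pi)$. Taking $\pi=\pi^w$ identifies the first term on the right. ∎

**Theorem 3 (Global optimality).** *Algorithm 1 returns an $8L\epsilon$-optimal policy and an estimate of $V^*$ within $8L\epsilon$. It carries $O(|\mathcal W|SJ^2)$ numbers of $O(\log(nSA))$ bits between layers. It uses $O(|\mathcal W|HS^2AJ^2)$ elementary operations and $|\mathcal W|$ evaluations of $\rho$. The guarantee still holds if each member of $\mathcal W$ is perturbed by at most $1/n$.*

*Proof.* Put $z(\pi)=(1-\epsilon)p^\pi+\epsilon\bar x$. By compactness, some pair $(x^\circ,\pi^\circ)$ maximizes
$$\Xi(x,\pi)=\rho(x)-n|x-z(\pi)|^2+(1-\epsilon)\tau\,\mathrm{Ent}(\pi)$$
over $x\in\Delta_J$ and all policies. Let $z^\circ=z(\pi^\circ)$ and $u=2n(x^\circ-z^\circ)$.

*Step 1: $u$ is a local utility.* Comparison with $(z^\circ,\pi^\circ)$ gives $|x^\circ-z^\circ|\le n^{-1/2}$. By (3) and $J+1\le3H/\epsilon$, every coordinate of $z^\circ$ is at least $\epsilon/(J+1)\ge2n^{-1/2}$. So every coordinate of $x^\circ$ is at least $1/n$. Expanding $\Xi(y,\pi^\circ)\le\Xi(x^\circ,\pi^\circ)$ gives exactly (2) at $x^\circ$.

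*Step 2: $\pi^\circ$ maximizes $G_u$.* For any $\pi$, let $\pi_\theta$ have trajectory law $(1-\theta)\mathbb P^{\pi^\circ}+\theta\mathbb P^\pi$. Concavity of the entropy gives
$$0\ge\Xi(x^\circ,\pi_\theta)-\Xi(x^\circ,\pi^\circ)\ge\theta(1-\epsilon)\big(G_u(\pi)-G_u(\pi^\circ)\big)-2n\theta^2 .$$
Divide by $\theta$ and let $\theta\downarrow0$.

*Step 3: a dictionary member nearly reproduces $\pi^\circ$.* Choose $w\in\mathcal W$ with $|w-u|\le2/n$. Then $|G_w-G_u|\le2/n$ for every policy, so $G_w(\pi^w)-G_w(\pi^\circ)\le4/n$. Lemma 2 and Pinsker's inequality give
$$\mathrm{TV}(p^{\pi^\circ},p^{\pi^w})\le\sqrt{2/(n\tau)}\le\epsilon .$$

*Step 4: comparison of values.* For every $\pi$,
$$\rho(z(\pi))\le\Xi(z(\pi),\pi)\le\Xi(x^\circ,\pi^\circ)\le\rho(x^\circ)+\epsilon .$$
With (1), this gives $V^*\le\rho(x^\circ)+3L\epsilon$. Consecutive members of the sequence $x^\circ,z^\circ,p^{\pi^\circ},p^{\pi^w}$ are within $\epsilon$ in total variation. Therefore $V^*\le\rho(p^{\pi^w})+6L\epsilon$. The selection rule and (1) prove both guarantees with error $7L\epsilon$.

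The recursion for $W$ is nonexpansive in the supremum norm, and the softmax is $O(1/\tau)$-Lipschitz. Thus $O(\log(nSA))$ bits per number, with evaluations of $\rho$ within $\epsilon/4$, add at most $L\epsilon$ to the error. The resource bounds follow from the displayed recursion. ∎

## 4 Optimistic Soft Distribution Iteration

We now let the kernels be unknown. Optimism is implemented through an absorbing state, as in Bastani et al. (2022). Let $N_h^k(s,a)$ and $\hat P_h^k$ be the counts and empirical kernels before episode $k$, with $\hat P^k_h=0$ at unvisited pairs. Put $\iota=\log(4S^2AHK/\delta)$.

**Algorithm 2 (OSDI).** In episode $k$:

1. Set $c_h^k(s,a)=\sqrt{\iota/(N_h^k(s,a)\vee1)}$ and
$$\tilde P^k_h(s'|s,a)=\Big(\Big[\sqrt{\hat P^k_h(s'|s,a)}-c^k_h(s,a)\Big]^+\Big)^2 .$$
2. Send the remaining probability to a new absorbing state with reward 1.
3. Run Algorithm 1 on this model with $\epsilon=1/(2\lceil\sqrt K\rceil)$, and play the resulting policy.

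**Theorem 4 (Regret upper bound).** *With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le22\,LH\sqrt{S^2AK\iota}.$$
*Given a smallest dictionary and an evaluation routine for $\rho$, the number of operations is $\mathsf N_\rho(n)\cdot\mathrm{poly}(S,A,H,K)$, where $n=O(H^2K^2\log A)$.*

*Proof.* The mean $\hat p$ of $N$ Bernoulli$(p)$ samples satisfies $\mathbb P(\mathrm{kl}(\hat p,p)\ge\iota/N)\le2e^{-\iota}$ by Chernoff's bound. Also $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over entries and sample sizes gives $|\sqrt{\hat P}-\sqrt P|\le c$ everywhere, with probability at least $1-\delta/2$.

On this event, $0\le P-\tilde P\le4c\sqrt P$ entrywise. By Cauchy–Schwarz, the probability sent to the new state is at most $b_h^k=\min\{1,4\sqrt S\,c_h^k\}$.

Couple the two models by running the true MDP and diverting each transition with probability $1-\tilde P/P$. A diversion before the last reward makes the return 1. So the optimistic return of any policy dominates its true return, and their total variation distance is at most $\mathbb E^\pi\sum_hb_h^k(s_h,a_h)$. Monotonicity and Theorem 3 give
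$$V^*-V^{\pi^k}\le8L\epsilon+L\,\mathbb E^{\pi^k}\sum_hb^k_h(s_h,a_h).$$

By Azuma's inequality, replacing these expectations by the observed sums costs at most $H\sqrt{2K\iota}$ in total, with probability at least $1-\delta/2$. For each $h$,
$$\sum_k\big(N_h^k(s^k_h,a^k_h)\vee1\big)^{-1/2}\le3\sqrt{SAK}.$$
The regret is therefore at most $L\big(4\sqrt K+H\sqrt{2K\iota}+12H\sqrt{S^2AK\iota}\big)$. ∎

**Remark.** For EntRM with returns in $[0,H]$, rescaling replaces $L$ by $(e^{|\beta|H}-1)/|\beta|$. This recovers the regret bound of Liang and Luo (2022).

## 5 DDP with Repeated Sweeps

Repeated sweeps can choose utilities adaptively. In this section put
$$\ell=L\sqrt{J+1},\quad\zeta=\epsilon/\ell,\quad n=\lceil12\ell^2/\epsilon^3\rceil,\quad T=\lceil2\ell n\rceil,\quad m=1+Tn\,\mathsf M_\rho(n).$$
The function $\rho$ is $\ell$-Lipschitz on $\Delta_J$. A *cut* is an affine function on $\Delta_J$ that is $\ell$-Lipschitz and at most $2\ell$. The next lemma shows that only $m$ cuts from any family matter for maximizing $\rho$.

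**Lemma 5 (Approximate Helly property).** *Every family $\mathcal F$ of cuts containing $0$ has a subfamily $\mathcal F'$ of at most $m$ cuts such that*
$$\max_x\Big(\rho(x)-\max_{c\in\mathcal F'}c(x)\Big)\le\max_x\Big(\rho(x)-\sup_{c\in\mathcal F}c(x)\Big)+4\epsilon .$$

*Proof.* Let $\Phi=\sup_{c\in\mathcal F}c$, which is convex and $\ell$-Lipschitz with values in $[0,2\ell]$. We replace it gradually by finite maxima $\Psi_0,\dots,\Psi_{T-1}$. Given the first $j$ of them, define
$$\Phi_j=\Big(1-\frac jT\Big)\Phi+\frac1T\sum_{i<j}\Psi_i,\qquad g_j(x)=\rho(x)-\epsilon|x|^2-\Phi_j(x).$$
Let $E_j=\{g_j\ge\max g_j-1/n\}$, and let $X_j$ be a maximal $\zeta$-separated subset of $E_j$. For each $x\in X_j$, choose $c\in\mathcal F$ with $c(x)\ge\Phi(x)-\epsilon$. Let $\Psi_j$ be the maximum of these cuts and $0$.

*The error is small.* We have $g_{j+1}-g_j=(\Phi-\Psi_j)/T$. This is at most $3\epsilon/T$ on $E_j$, and at most $2\ell/T\le1/n$ everywhere. Hence $\max g_{j+1}\le\max g_j+3\epsilon/T$.

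Let $\mathcal F'$ consist of $0$ and all the chosen cuts. Its maximum is at least $\Phi_T$, and $|x|\le1$. The left side of the claim is thus at most $\max g_T+\epsilon\le\max g_0+4\epsilon$, as required.

*Few cuts are chosen.* The convex function $\Gamma=\Phi_j+\epsilon|\cdot|^2+\max g_j$ satisfies $\Gamma\ge\rho$ everywhere and $\Gamma\le\rho+1/n$ on $X_j$. Split $X_j$ into $n$ classes, each with $\rho$-values in an interval $[t,t+1/n]$. For distinct $x,x'$ in one class,
$$\Gamma\Big(\frac{x+x'}2\Big)\le t+\frac2n-\frac{\epsilon\zeta^2}4\le t-\frac1n .$$
It follows that $\rho\le\Gamma\le t-1/n$ on the convex hull of these midpoints. Each class therefore has at most $\mathsf M_\rho(n)$ points, and $|\mathcal F'|\le m$. ∎

**Theorem 6 (Reduction to standard planning).** *A $12L\epsilon$-optimal policy and an estimate of $V^*$ within $12L\epsilon$ can be found with $\mathsf M_\rho(n)\cdot\mathrm{poly}(LH/\epsilon)$ planner calls of accuracy $\zeta^2/3$.*

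*Proof.* Let $\mathcal P=\{p^\pi\}$, a compact convex set. Call a cut *valid* if it is nonpositive on $\mathcal P$.

*Step 1: separation.* Given $x\in\Delta_J$, we find a mixture $p$ of reported points and a valid cut $c$ with
$$c(x)\ge\ell|x-p|-2\epsilon. \tag{4}$$
We use the Frank–Wolfe method. Start from any reported point $p$, call the planner with $w=x-p$, and receive $q$. If $\langle w,q-p\rangle>\zeta^2$, replace $p$ by $p+\frac{\zeta^2}2(q-p)$ and repeat. Each update lowers $|x-p|^2$ by at least $\zeta^4/2$, so there are $O(\zeta^{-4})$ calls.

At termination, $\langle w,y-p\rangle\le2\zeta^2$ for all $y\in\mathcal P$. If $|w|\le\zeta$, take $c=0$. Otherwise take $c(y)=\ell\langle w,y-p\rangle/|w|-2\epsilon$. In both cases $c$ is valid and (4) holds.

*Step 2: search at a threshold $t$.* Fix a $\zeta$-net $D$ of $\Delta_J$ with $\log|D|=O(J\log(2/\zeta))$. Start with the candidates $C=\{y\in D:\rho(y)\ge t-\epsilon\}$. Say that a cut $c$ *removes* $y$ if $c(y)>\epsilon$. If $\max_{\mathcal P}\rho\ge t$, the net point nearest a maximizer is a candidate that no valid cut removes.

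While $C$ is nonempty, let $\mathcal F$ be the family of all cuts that remove fewer than $|C|/m$ candidates. Any $m$ of them leave some candidate, at which $\rho$ minus their maximum is at least $t-2\epsilon$. By Lemma 5, there is a point $x$ with
$$\rho(x)-c(x)\ge t-6\epsilon\qquad\text{for all }c\in\mathcal F .$$

Apply Step 1 at $x$. If the resulting cut belongs to $\mathcal F$, then (4) gives $\rho(p)\ge t-8\epsilon$, and we declare success. Otherwise we delete the candidates it removes, which are at least a $1/m$ fraction of $C$. The search ends within $m\log|D|+1$ rounds, and it succeeds whenever $t\le\max_{\mathcal P}\rho$.

*Step 3: choice of threshold.* Try every multiple $t$ of $\epsilon$ in $[0,1]$ and keep the largest success. Then $t\ge\max_{\mathcal P}\rho-\epsilon$. The corresponding mixture $\pi$ of policies has $|p^\pi-p|\le\zeta$, so $\rho(p^\pi)\ge t-9\epsilon$. Return $\pi$ and $t$, and apply (1). ∎

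## 6 Lower Bounds

We use two standard results. Both hold with shared randomness and error probability $1/3$.

**Fact 1 (Kremer et al., 1999).** Suppose Alice holds $I\subseteq\{1,\dots,m\}$, Bob holds $i$, and only Alice speaks. For Bob to decide whether $i\in I$, she must send $\Omega(m)$ bits.

**Fact 2 (Kalyanasundaram and Schnitger, 1992).** If each party holds a subset of $\{1,\dots,m\}$, deciding whether the sets intersect requires $\Omega(m)$ bits, in any number of rounds.

### 6.1 Separated Local Utilities

**Lemma 7.** *Let $n\ge2$, $\lambda=1/(8n^2)$ and $\gamma=2^{-10}n^{-7}$. For some $J<n$ and $m\ge(\mathsf N_\rho(n)-1)/(4n^2)$, there are points $x_1,\dots,x_m\in\Delta_J$ with coordinates at least $1/n$, and unit vectors $e_1,\dots,e_m\in\mathbb V_J$ at mutual distance at least $1/(4n^2)$, such that*
$$\rho\big(x_i+\lambda(v-e_i)\big)\le\rho(x_i)-\gamma\qquad\text{for all }v\in\mathrm{conv}\{e_j:j\ne i\}. \tag{5}$$

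*Proof.* Choose $J$ attaining $\mathsf N_\rho(n)$. A maximal set of $n$-local utilities at mutual distance greater than $1/n$ is a dictionary, so it has at least $\mathsf N_\rho(n)$ members. At most one has norm at most $1/(2n)$.

Sort the others by norm into $4n^2$ intervals of length $1/(2n)$, and let $u_1,\dots,u_m$ be the largest class. Put $e_i=u_i/|u_i|$, and let $x_i$ witness (2). The separation follows from
$$\frac1n<|u_i-u_j|\le2n|e_i-e_j|+\frac1{2n}.$$

For $v$ as in (5), put $\kappa=1-\langle e_i,v\rangle$. Then $\kappa\ge1/(32n^4)$ and $|v-e_i|^2\le2\kappa$. The point in (5) lies in $\Delta_J$ because $2\lambda\le1/n$. By (2), its value is at most
$$\rho(x_i)-\lambda|u_i|\kappa+2n\lambda^2\kappa\le\rho(x_i)-\frac{\lambda\kappa}{4n}\le\rho(x_i)-\gamma .\qquad∎$$

### 6.2 Cost of Sweep Algorithms

**Theorem 8.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, the following hold on MDPs with $H\le4$, $S\le n+2$ and $\log A=O(n\log(Ln))$.*

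*(a) Every one-sweep algorithm with accuracy $2^{-12}n^{-7}$ has cost at least $c\,\mathsf N_\rho(n)/n^2-1$.*

*(b) Every sweep algorithm with accuracy $1/(3n)$ has cost at least $c\,\mathsf M_\rho(n)-1$.*

*Proof.* Both constructions use absorbing *payment states* $0,\dots,J$. State $j$ pays $j/J$ in the last layer, and all other rewards are zero. Action sets are padded by repetition.

(a) Take the objects of Lemma 7 and $H=3$. Alice has a set $I\subseteq\{1,\dots,m\}$ that contains $m$, and Bob has $i<m$.

Bob builds layer 1. It leads to a state $\star$ with probability $1/n$, and to the payment states with probabilities $x_i-\lambda e_i-\bar x/n$. Alice builds layer 2. At $\star$, action $j\in I$ leads to the payment states with law $\bar x+n\lambda e_j$. All these probabilities are nonnegative, since the coordinates of $\bar x$ lie in $[1/n,1/2]$.

The achievable return laws are exactly $x_i+\lambda(v-e_i)$ with $v\in\mathrm{conv}\{e_j:j\in I\}$. If $i\in I$, then $V^*\ge\rho(x_i)$. Otherwise $V^*\le\rho(x_i)-\gamma$ by (5). The message from layer 2 to layer 1 thus solves the problem in Fact 1 on $m-1$ elements.

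(b) Take $x_1,\dots,x_m$ from Definition 2, put $t=\min_i\rho(x_i)$, and let $H=4$. Alice and Bob hold sets $I$ and $I'$. We reserve one private index for each, so that both sets are nonempty.

Layer 1 leads to $\star$ or $\star'$ with equal probability. In Alice's layer 2, action $i\in I$ at $\star$ draws a payment state from $x_i$, while $\star'$ stays in place. In Bob's layer 3, action $j\in I'$ at $\star'$ draws one from $x_j$.

If the sets intersect, then $V^*\ge t$. If they are disjoint, every achievable law is a mixture with weights at most $1/2$, so $V^*\le t-1/n$. The parties can simulate any sweep algorithm, and Fact 2 applies on $m-2$ elements.

In (a), the vectors $e_i$ are $1/(4n^2)$-separated. In (b), the Lipschitz property makes the points $x_i$ at least $1/(Ln^{3/2})$ apart. A volume bound gives the stated estimate on $\log A$ in both cases. ∎

**Proposition 9.** *If $\rho$ is quasi-convex, then $\mathsf M_\rho(2^{11}n^7)\ge(\mathsf N_\rho(n)-1)/(2^{13}n^9)$.*

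*Proof.* In Lemma 7, at least $m\gamma/2$ of the values $\rho(x_i)$ lie in one interval $[t,t+\gamma/2]$. For two such indices, $(x_i+x_j)/2$ is also the midpoint of $x_i+\lambda(e_j-e_i)$ and $x_j+\lambda(e_i-e_j)$. By (5), both of these points have value at most $t-\gamma/2$. Quasi-convexity extends this bound to the convex hull of all the midpoints. ∎

### 6.3 Proof of Theorem 1

Part 1 follows from Theorems 3 and 8(a).

For part 2, a polynomial bound on $\mathsf M_\rho$ gives a polynomial reduction by Theorem 6. A planner call can be answered by one sweep of Algorithm 1 with a single utility and a maximum in place of the softmax. Carrying the earlier answers along turns a polynomial reduction into a polynomial sweep algorithm. Such an algorithm forces $\mathsf M_\rho$ to be polynomial by Theorem 8(b).

Part 3 follows from Proposition 9, since a one-sweep algorithm is a sweep algorithm. ∎

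## 7 Smooth Risk Measures

For smooth $\rho$, the utility number is governed by one integer, and the dictionary is explicit.

**Assumption 2.** There is $\Lambda\ge1$ such that, for every $J$, the restriction $f$ of $\rho$ to $\Delta_J$ is $C^3$ up to the boundary, and its Hessian on $\mathbb V_J$ has operator norm at most $\Lambda J$.

The *rank* of $\rho$ is the supremum of the rank of this Hessian over all $J$ and all interior points. EntRM has rank one. Finite rank allows the range of the Hessian to vary from point to point, so $\rho$ need not be a function of finitely many fixed expectations.

### 7.1 Rank and Distribution Representation

**Lemma 10.** *If $\rho$ has rank $d<\infty$, every gradient of $f$ at an interior point is also its gradient at a distribution with at most $d+1$ atoms.*

*Proof.* Let $\mathcal T$ be the compact set of gradients at distributions with at most $d+1$ atoms. Suppose that the open set $O$ of interior points with $\nabla f\notin\mathcal T$ is nonempty.

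Write $M(x)$ for the Hessian, and let $O'\subseteq O$ be the set where its rank is largest among points of $O$. This set is open. On it, the orthogonal projection $\Pi(x)$ onto $\ker M(x)$ is $C^1$ and the pseudoinverse $M(x)^+$ is continuous.

*The gradient is constant along kernel directions.* Differentiate $M\Pi=0$ and multiply on the left by $\Pi$. This gives $D^3f(x)[v_0,v_0,\cdot]=0$ for all $v_0\in\ker M(x)$.

Consider a closed segment $x+tv$ in $O'$ with $v\in\ker M(x)$, and put $e(t)=M(x+tv)v$. Then $e'(t)=D^3f(x+tv)[v,v,\cdot]$. Along the segment $v=\Pi v+M^+e$, so $|e'|\le C|e|$ for some constant $C$. Since $e(0)=0$, Grönwall's inequality gives $e\equiv0$. Thus $\nabla f$ is constant on the segment.

*These segments reach the boundary.* Fix $x\in O'$ and $v\in\ker M(x)$. Suppose the ray $x+tv$ first leaves $O'$ at an interior point $x+t^*v$. Put $v(y)=\Pi(y)v$. For each $t<t^*$ and all $y$ near $x$, the previous step gives $\nabla f(y+tv(y))=\nabla f(y)$. Differentiating at $y=x$,
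$$M(x+tv)\big(I+t\,Dv(x)\big)=M(x).$$
Let $t\uparrow t^*$. The point $x+t^*v$ has the same gradient as $x$ and at least the same rank. It therefore lies in $O'$, contrary to the choice of $t^*$.

So $\nabla f$ is constant on $(x+\ker M(x))\cap\Delta_J$. This polytope is defined by nonnegativity and at most $d+1$ equations, so it has a vertex with at most $d+1$ nonzero coordinates. Hence $\nabla f(x)\in\mathcal T$, a contradiction. ∎

**Theorem 11 (Rank determines the utility number).** *Under Assumption 2, if $\rho$ has finite rank $d$, then for all large $n$,*
$$c_\rho\,n^d\le\mathsf N_\rho(n)\le C_\rho\,n^{3d+1}.$$
*A dictionary is given by the gradients at distributions with at most $d+1$ atoms and probabilities that are multiples of $1/\lceil(d+1)\Lambda n^2\rceil$. If the rank is infinite, $\mathsf N_\rho$ grows faster than every polynomial.*

*Proof.* At an interior point, (2) forces $u=\nabla f(x)$. By Lemma 10, $u$ is also the gradient at a distribution with at most $d+1$ atoms. Rounding its probabilities moves that distribution by at most $1/(\Lambda n^2)$, and hence moves the gradient by at most $1/n$. There are $O(n^{d+1}n^{2d})$ rounded distributions.

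Conversely, suppose the Hessian has rank $d$ at an interior point $x$ of some $\Delta_J$. On a small $d$-dimensional disc around $x$ in $x+\mathrm{range}\,M(x)$, the gradient map is bi-Lipschitz. For large $n$, Taylor's theorem shows that all these gradients are $n$-local utilities. Covering them takes $\Omega(n^d)$ balls of radius $1/n$. If the rank is infinite, this holds for arbitrarily large $d$. ∎

### 7.2 A Dichotomy for Efficient Learning

We call $\rho$ *computable* if it can be evaluated within $\eta$ at a rational point of $\Delta_J$ in time polynomial in the input length and $1/\eta$. A learner is *efficient* if it, and every policy it outputs, runs in time polynomial in $S,A,H,K$ and the bit length of the rewards.

The randomized exponential time hypothesis (ETH; cf. Impagliazzo and Paturi, 2001) states that, for some $\alpha>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\alpha N})$.

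**Theorem 12.** *Let $\rho$ be computable and satisfy Assumptions 1 and 2.*

*(a) If $\rho$ has finite rank, OSDI is efficient, including the construction of its dictionary.*

*(b) Suppose $\rho$ is quasi-convex with infinite rank, and randomized ETH holds. Then no efficient learner has expected regret $\mathrm{poly}(S,A,H)K^{1-c}$ for any $c>0$, even when $H=3$.*

*Proof.* (a) Compute the gradients in Theorem 11 within $1/n$, using finite differences toward the vertices of $\Delta_J$. Then apply Theorems 3 and 4.

(b) Fix an integer $m$. The constants below may depend on $m$, but the degrees of the polynomials do not.

*Step 1: a quadratic patch.* Choose $J$ and a rational interior point $x_0$ where the Hessian $M$ has rank at least $2m+2$. On $E=\nabla f(x_0)^\perp$, the form $M$ is positive semidefinite. Otherwise $f(x_0\pm tv)<f(x_0)$ for some $v\in E$ and small $t$, contradicting quasi-convexity.

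Restriction to a hyperplane lowers the rank by at most two. So there is a linear map $\Theta:\mathbb R^{2m}\to E$ with $\Theta^\top M\Theta=2I$. For $z$ in a ball around zero, $x_0+\Theta z\in\Delta_J$ and
$$\big|f(x_0+\Theta z)-f(x_0)-|z|^2\big|\le C|z|^3. \tag{6}$$

Such a map can be computed within $\eta$ in time $\mathrm{poly}(1/\eta)$. Hard-wire $J$, $x_0$, whether the gradient vanishes, and $2m$ rational vectors whose projections on $E$ have positive definite Gram matrix under $M$. Estimate the gradient and Hessian by finite differences, then project and orthogonalize. These operations are locally Lipschitz.

*Step 2: the MDP.* Take a 3-CNF formula with $N\ge m$ variables, all of which occur, and $q=O(N^3)$ clauses. Split the variables into $m$ nonempty groups of size at most $\lceil N/m\rceil$. Put $B=2^{\lceil N/m\rceil}$, and let each label $\sigma\in\{0,\dots,B-1\}$ encode an assignment to a group, ignoring spare bits. Let
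$$\omega_\sigma=\big(\cos(2\pi\sigma/B),\ \sin(2\pi\sigma/B)\big).$$
Distinct such vectors are at least $4/B$ apart. Let $D_i$ be the number of clauses that meet group $i$, and put $\zeta=c_m/B^2$ for a small constant $c_m>0$.

Layer 1 selects a clause uniformly. In layer 2, an action gives a label $a_i$ to each group meeting that clause, in such a way that the clause is satisfied. It leads to the payment states with law $x_0+\Theta z$. Here the $i$th two-dimensional block of $z$ is $(\zeta/D_i)\omega_{a_i}$ if group $i$ meets the clause, and zero otherwise. There are $O(q+J)$ states and at most $B^3$ actions.

*Step 3: the gap.* Fix a policy. Let $Y_i$ be the label it gives to group $i$ at a uniformly chosen clause meeting that group. The return law is $x_0+\Theta\bar z$, where $\bar z_i=(\zeta/q)\,\mathbb E\omega_{Y_i}$. A satisfying assignment achieves $|\bar z|^2=m\zeta^2/q^2$.

Suppose the formula is unsatisfiable, and let $\sigma_i$ be a most likely value of $Y_i$. The assignment $\sigma$ violates some clause, so every action at that clause disagrees with $\sigma$. Hence $\sum_i\mathbb P(Y_i\ne\sigma_i)\ge1/q$. With $Y_i'$ an independent copy of $Y_i$,
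$$1-|\mathbb E\omega_{Y_i}|^2=\tfrac12\mathbb E|\omega_{Y_i}-\omega_{Y_i'}|^2\ge\frac8{B^2}\,\mathbb P(Y_i\ne\sigma_i).$$

Put $\xi=\zeta^2/(B^2q^3)$ and $v_0=f(x_0)+m\zeta^2/q^2$. For small $c_m$, the remainder in (6) is at most $Cm^{3/2}\zeta^3/q^3\le\xi$. Thus $V^*\ge v_0-\xi$ for satisfiable formulas, and $V^*\le v_0-7\xi$ otherwise. Round the transitions to rational probability vectors so that all values change by at most $\xi/2$.

*Step 4: using the learner.* Simulate the learner for $K=\mathrm{poly}(B,q)$ episodes, so that its expected regret is at most $K\xi/10$. With probability at least $0.9$, one of its policies is $\xi$-optimal.

Estimate the value of every policy it played within $\xi$, with total failure probability at most $0.1$, by sampling returns and evaluating $\rho$ at the empirical law. With probability at least $0.8$, the largest estimate is at least $v_0-3.5\xi$ in the satisfiable case and at most $v_0-5.5\xi$ otherwise.

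This decides the formula in time $O((Bq)^a)$, where $a$ does not depend on $m$. Taking $m>2a/\alpha$ contradicts ETH. ∎

## 8 Discussion

### 8.1 Examples

**Optimized expectations.** Suppose $\rho(F)=\max_{b\in\mathcal B}\int w_b\,dF$, where $\mathcal B\subset\mathbb R^d$ is compact and $w_b$ is uniformly Lipschitz in $b$. At a point satisfying (2), a maximizing $w_b$ touches $\rho$ from below. So the local utility equals $w_b$ up to a constant, and $\mathsf N_\rho(n)=O(n^{3d/2})$. This explains why the outer search works for CVaR, although CVaR lacks the independence property.

**An uncertain risk parameter.** Let $\rho=\int U_\beta\,\mu(d\beta)$, where $\mu$ is a probability measure on a compact subset of $(-\infty,0)$. This risk measure is smooth and convex under mixing, with Hessian form
$$v\longmapsto\int\frac1{|\beta|}\left(\frac{\sum_jv_je^{\beta j/J}}{\sum_jx_je^{\beta j/J}}\right)^2\mu(d\beta).$$
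Its rank is at most the size of the support of $\mu$. Conversely, for nonzero $v\in\mathbb V_J$, the sum in the numerator is a nonzero polynomial of degree at most $J$ in $e^{\beta/J}$, with a root at $1$. It vanishes for at most $J-1$ negative values of $\beta$. So the form is positive definite whenever the support has at least $J$ points.

The rank therefore equals the size of the support. Averaging EntRM over finitely many rational parameters, with rational weights, preserves efficient learning. Under ETH, averaging uniformly over $[-2,-1]$ destroys it.

**One sweep versus many.** Let $\rho(Z)=\mathbb E\max\{Z,Z'\}=1-\int_0^1F(y)^2\,dy$, where $Z'$ is an independent copy of $Z$. Its Hessian is negative definite on every grid, so no polynomial one-sweep algorithm exists. It is concave under mixing, so $\mathsf M_\rho\equiv1$ and repeated sweeps suffice. Quasi-convexity therefore cannot be dropped from part 3 of Theorem 1.

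### 8.2 Scope of the Results

Theorem 1 concerns representation size and planner calls. For a general $\rho$, the dictionary is a table supplied in advance. It depends on $\rho$, $J$ and $n$, but not on the transitions or rewards. Theorem 11 constructs it in the smooth case.

The computation between calls in Theorem 6 may take exponential time. Only Theorem 12(b) bounds the running time of arbitrary algorithms from below, and it is conditional. We have not optimized the polynomials, and we do not claim that the regret in Theorem 4 is minimax.

## 9 Closing Remarks

DDP extends beyond the independence property, and the utility and mixture numbers describe how far. For smooth, computable risk measures that do not benefit from randomization, the boundary is finite Hessian rank. Under ETH, soft distributional iteration is then efficient whenever any learner with a polynomial regret rate is.

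Two questions remain open. One is to characterize polynomial running time without smoothness or quasi-convexity. The other is to find the exact exponent of the utility number at rank $d$.
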